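# Marginal Moment Model with Independent Coefficients: Tight Oracle Approximability and an Application

Claude

*Autonomous unpublished manuscript*

This paper studies the largest expected optimal value of a 0-1 linear program whose $n$ objective coefficients are independent and are known only through their first $K$ marginal moments. Here $K$ is a fixed even number, and the standardized moments lie in a fixed compact subset of the interior of the moment cone. The marginal moment model (MMM) discards independence and can overestimate this value by a factor of order $\sqrt n$. We show that the marginal distributions that reproduce MMM, found in closed form for $K=4$ by Fu and Li, nearly solve the independent problem when they are sampled independently. The resulting upper bound is at most the true worst case with all standard deviations multiplied by $O((\log n)^{1/K})$. For nonnegative means, this gives an $O((\log n)^{1/K})$-approximation with polynomially many calls to a linear optimization oracle. We prove that this order is optimal in the oracle model: any factor of smaller order requires $\exp(\Omega(\sqrt n))$ calls.

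The barrier disappears when the standardized coefficients are also identically distributed. In that case, for nonnegative means and fixed rational standardized moments, we give a randomized polynomial-time approximation scheme using the same oracle. As an application, we obtain convex approximations with guarantees for distributionally robust project crashing with independent activities.

*Key words:* marginal moment model, independence, persistency, kurtosis, oracle complexity, project management

## 1. Introduction

A 0-1 optimization problem with a random objective has the optimal value

$$Z_{\max}(\tilde c)=\max\{\tilde c^Tx: x\in\mathcal X\},\qquad \mathcal X\subseteq\{0,1\}^n. \tag{1}$$

The completion time of a project is the standard example. Often only a few moments of each $\tilde c_i$ are available. The marginal moment model (MMM) of Bertsimas et al. (2004, 2006) then computes the largest value of $E[Z_{\max}(\tilde c)]$ over all joint distributions with those moments. Fu and Li showed that adding skewness and kurtosis keeps this model as tractable as its mean-variance version. They also found explicit marginal distributions for which the marginal distribution model (MDM) gives the same bound on every feasible region.

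MMM allows arbitrary dependence, whereas many applications assume independent coefficients. The simulation benchmark of Fu and Li is of this kind, and their fourth-order bound is about 1.8 times the simulated delay. Such gaps can grow with the size of the problem. If $\mathcal X=\{\mathbf 0,\mathbf 1\}$ and the coefficients have the same standardized moments, then MMM grows linearly in $n$, while the expectation under independence is at most $\sqrt n$.

One would therefore like to maximize over product distributions only. This set is not convex, and the conic reformulations of MMM no longer apply. This paper determines how well the resulting problem can be approximated when the deterministic problem (1) is available through an oracle. In the following summary, $K$ is a fixed even number and the standardized moments lie in a fixed compact subset of the interior of the moment cone. For $K=4$, this means that the kurtosis is bounded and Pearson's inequality holds with a fixed margin.

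First, we show that the equivalence between MMM and MDM approximately survives independence. Sampling the MDM marginals independently gives an upper bound that is never worse than MMM. These marginals violate the prescribed moments, so the accuracy of the bound is not evident. Theorem 1 shows that a product distribution with the prescribed moments reaches the bound once its deviations are multiplied by $O((\log 2D)^{1/K})$, where $D\le n$ is the Hamming diameter of $\mathcal X$. For nonnegative means, this is an approximation ratio in the usual sense.

Second, Theorem 2 shows that no randomized algorithm improves the order $(\log n)^{1/K}$ without $\exp(\Omega(\sqrt n))$ oracle calls. This holds even when all means are zero and all coefficients have the same moments. For nonnegative means, the best ratio achievable with polynomially many calls is thus $\Theta(\sqrt{\log n})$ given two moments and $\Theta((\log n)^{1/4})$ given four. Under independence, higher moments make the worst case easier to approximate.

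Third, the hardness comes from the freedom to give different distributions to different coefficients. If the standardized coefficients share one unknown distribution and the means are nonnegative, Theorem 3 gives an approximation scheme for every feasible region.

Section 2 introduces the notation and reviews related work. Section 3 presents the three theorems, Section 4 applies them to project crashing, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Preliminaries and Related Literature

Throughout, $n\ge2$ and $|\mathcal X|\ge 2$. We write $\tilde c_i=\mu_i+\sigma_i\xi_i$, where $\sigma_i\ge0$ and the law of $\xi_i$ belongs to a set $\mathcal A_i$ of mean-zero laws on $\mathbb R$. The variables $U_1,\dots,U_n$ are independent and uniform on $(0,1)$.

### 2.1. Moments and Profiles

For a mean-zero law $\nu$, let $Q_\nu$ be the nonincreasing function on $(0,1)$ for which $Q_\nu(U_1)$ has law $\nu$. The *profile* of $\nu$ is

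$$Y_\nu(t)=\int_0^tQ_\nu(u)\,du=\max\{E_\nu[\xi h(\xi)]:0\le h\le1,\ E_\nu[h(\xi)]=t\}.$$

The profiles are exactly the continuous concave functions on $[0,1]$ that vanish at both endpoints. In particular, they are nonnegative. The second expression shows that a mixture $\nu=\sum_jw_j\nu_j$ satisfies

$$Y_\nu\Big(\sum_jw_jt_j\Big)\ge\sum_jw_jY_{\nu_j}(t_j)\qquad\text{for all }t_j\in[0,1]. \tag{2}$$

Our proofs use only three properties of moment sets. For an integer $K\ge2$, put $\varphi(t)=\min\{t,1-t\}^{1-1/K}$.

**Definition 1.** Let $a,b>0$. A set $\mathcal A$ of mean-zero laws is *$(K,a,b)$-regular* if

- it is convex;
- $E_\nu|\xi|^K\le b^K$ for every $\nu\in\mathcal A$;
- for each $t\in(0,1)$, some $\nu\in\mathcal A$ has $Y_\nu(t)\ge a\varphi(t)$.

**Lemma 1.** *Let $K$ be even, and let $m=(1,0,1,m_3,\dots,m_K)$ have a positive definite Hankel matrix. Then the set $\mathcal A(m)$ of laws with these moments is $(K,a,b)$-regular for some $a,b$. The same $a,b$ can be used on any compact set of such vectors $m$.*

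For $K=4$, the condition reads $\kappa-\gamma^2+2>0$, where $\gamma$ is the skewness and $\kappa$ the excess kurtosis. Dropping the third moment, or the second and third, preserves the three properties. The nondegenerate 124-MMM and 14-MMM sets of Fu and Li are therefore regular too.

**Standing assumption.** All sets $\mathcal A_i$ are $(K,a,b)$-regular, and $r=b/a$.

Let $Y_i=\sup_{\nu\in\mathcal A_i}Y_\nu$. This function is concave by (2). Hölder's inequality and the zero mean give

$$a\varphi\le Y_i\le b\varphi. \tag{3}$$

Hence $r\ge1$, and $Y_i$ is itself a profile. We call the corresponding law the *envelope* of $\mathcal A_i$.

For the mean-variance set, $Y_i(t)=\sqrt{t(1-t)}$, and the envelope is the $t$-distribution identified by Natarajan et al. (2009). For four moments, $Y_i$ is the function $y_{\gamma_i,\kappa_i}$ in Theorem 2 of Fu and Li. The envelope is then the standardized 4-MDM marginal in their Proposition 2.

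### 2.2. Moment Models

Without a restriction on dependence, the worst-case expectation is

$$Z_{\rm dep}(\mu,\sigma)=\max_{x\in CH(\mathcal X)}\sum_{i=1}^n\big(\mu_ix_i+\sigma_iY_i(x_i)\big), \tag{4}$$

where $CH$ denotes the convex hull. This follows by maximizing the MDM formula of Natarajan et al. (2009) over the marginals; see also Meilijson and Nádas (1979). Our proofs use (4) only as a definition.

For a vector $\boldsymbol\nu=(\nu_1,\dots,\nu_n)$ of mean-zero laws, let $Z^{\boldsymbol\nu}(\mu,\sigma)$ be the value of $E[Z_{\max}(\tilde c)]$ when the $\xi_i\sim\nu_i$ are independent. The *independent marginal moment model* is

$$Z_{\rm ind}(\mu,\sigma)=\sup\{Z^{\boldsymbol\nu}(\mu,\sigma):\nu_i\in\mathcal A_i\text{ for all }i\}. \tag{5}$$

We write $Z_{\rm env}(\mu,\sigma)$ for $Z^{\boldsymbol\nu}(\mu,\sigma)$ when each $\nu_i$ is the envelope of $\mathcal A_i$. Finally, $Z_{\rm det}=Z_{\max}(\mu)$.

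Problems of type (5) go back to Hoeffding (1955), who reduced them to marginals with few atoms. Owhadi et al. (2013) extended this reduction. The reduced problems remain nonconvex. Gumbel (1954) and Hartley and David (1954) found the sharp mean-variance bound for the maximum of identically distributed independent variables. Devroye (1979) gave mean-variance upper bounds for project networks with independent activities.

The closest general result concerns sets specified by range, mean and mean absolute deviation. Such a set contains its own envelope, so the product of the envelopes is exactly the worst case (Ben-Tal and Hochman 1972, Postek et al. 2018). Roos and den Hertog (2021) applied this to project planning. The moment sets considered here do not contain their envelopes. In actuarial science these envelopes are called stop-loss ordered maxima (Jansen et al. 1986, Hürlimann 2008). The inequality $Z_{\rm ind}\le Z_{\rm env}$ is a standard consequence of the convex order (Müller and Stoyan 2002). To our knowledge, a reverse inequality for general 0-1 problems and a matching lower bound have not been obtained before.

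Agrawal et al. (2012) compare worst-case dependence with independence for known marginals, and a version of their price of correlations appears in Theorem 1. Product ambiguity sets based on Wasserstein distances are studied by Chaouach et al. (2023) and Kharitenko et al. (2025).

Our proofs borrow two devices. Mixing over geometrically spaced scales is familiar from robust pricing; see the discussion in Cristi et al. (2026). Hiding a random set from an oracle is standard in submodular optimization (Goemans et al. 2009, Svitkina and Fleischer 2011).

## 3. Independent Marginal Moment Models: Approximation and Analysis

A *linear optimization oracle* for $\mathcal X$ returns some maximizer of (1) for a given coefficient vector. An algorithm must work with every such oracle. It is a *$\lambda$-approximation* of a value $Z$ if, with probability at least $2/3$, its output lies in $[Z,\lambda Z]$.

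### 3.1. Connection with the Marginal Distribution Model

In (4), each profile is evaluated at the persistency $x_i$, which is the probability that variable $i$ equals one at the optimum. Under independence, the same formula holds with a conditional persistency.

**Lemma 2 (Conditional Persistency).** *Let $\tilde c_i=\mu_i+\sigma_iQ_{\nu_i}(U_i)$ for mean-zero laws $\nu_i$. Let $x^*$ be the first maximizer of (1) in a fixed ordering of $\mathcal X$, and put $T_i=P[x_i^*=1\mid U_j,\ j\ne i]$. Then for all mean-zero laws $\nu_i'$ and all $\sigma'\ge0$,*

$$Z^{\boldsymbol\nu'}(\mu,\sigma')\ge\sum_{i=1}^nE\big[\mu_iT_i+\sigma_i'Y_{\nu_i'}(T_i)\big], \tag{6}$$

*with equality when $(\boldsymbol\nu',\sigma')=(\boldsymbol\nu,\sigma)$.*

*Proof of Lemma 2:* If $x_i^*=1$ and $c_i$ is strictly increased, then every maximizer has $x_i=1$. So $x_i^*$ is nonincreasing in $U_i$, and $x_i^*=\mathbf 1\{U_i\le T_i\}$ almost surely. Since $T_i$ is independent of $U_i$,

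$$E[Q_{\nu_i'}(U_i)\,x_i^*]=E[Y_{\nu_i'}(T_i)].$$

The right side of (6) is therefore the expected value of the feasible solution $x^*$ under the coefficients $\mu_i+\sigma_i'Q_{\nu_i'}(U_i)$. This solution is optimal when $(\boldsymbol\nu',\sigma')=(\boldsymbol\nu,\sigma)$. □

Lemma 2 gives a comparison principle. For $\alpha,\eta\ge0$,

$$Y_{\nu_i}\le\alpha Y_{\nu_i'}+\eta\ \text{ for all }i\quad\Longrightarrow\quad Z^{\boldsymbol\nu}(\mu,\sigma)\le Z^{\boldsymbol\nu'}(\mu,\alpha\sigma)+\eta\sum_i\sigma_i. \tag{7}$$

Combining (6) and (7) with Jensen's inequality and $E[x^*]\in CH(\mathcal X)$, we obtain

$$Z_{\rm det}\le Z_{\rm ind}\le Z_{\rm env}\le Z_{\rm dep}. \tag{8}$$

Lemma 2 also locates the gap between $Z_{\rm ind}$ and $Z_{\rm env}$. The envelope earns $E[\sup_\nu Y_\nu(T_i)]$, whereas a feasible law must be chosen before $T_i$ is known. The loss depends on how many scales $T_i$ occupies. We control that number by

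$$\Gamma=\frac{Z_{\rm dep}-Z_{\rm det}}{Z_{\rm env}-Z_{\rm det}}.$$

If the denominator is zero, then so is the numerator by Lemma 4 below, and we set $\Gamma=1$. Let $D$ be the largest Hamming distance between two points of $\mathcal X$.

**Theorem 1.** *For $(K,a,b)$-regular sets $\mathcal A_i$, every $\mathcal X$, every $\mu\in\mathbb R^n$ and every $\sigma\ge0$,*

$$Z_{\rm ind}(\mu,\sigma)\le Z_{\rm env}(\mu,\sigma)\le Z_{\rm ind}(\mu,\alpha\sigma), \tag{9}$$

*where $\alpha$ may be taken to be either side of the inequality*

$$36\,r\,\big(\log_2(4r\Gamma)\big)^{1/K}\ \le\ 72\,r\,\big(\log_2(3rD)\big)^{1/K}. \tag{10}$$

*If $\mu\ge0$, then also $Z_{\rm env}(\mu,\sigma)\le\alpha Z_{\rm ind}(\mu,\sigma)$.*

The proof rests on two lemmas, both proved in the Appendix. The first constructs one feasible law that serves all scales near the persistency. The second bounds $\Gamma$.

**Lemma 3.** *For every $i$, $x\in[0,1]$ and integer $\ell\ge1$, there is $\nu\in\mathcal A_i$ such that every random variable $T\in[0,1]$ with mean $x$ satisfies*

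$$E[Y_i(T)]\le2r(32\ell)^{1/K}E[Y_\nu(T)]+2r\,2^{-\ell/K}\,Y_i(x).$$

**Lemma 4.** *$Z_{\rm dep}-Z_{\rm det}\le(3rD)^K\,(Z_{\rm env}-Z_{\rm det})$.*

*Proof of Theorem 1:* Let $T_i$ be the conditional persistencies under the envelopes. Put $x_i=E[T_i]$ and $W=\sum_i\sigma_iE[Y_i(T_i)]$. Then $Z_{\rm env}=\mu^Tx+W$. Since $\mu^Tx\le Z_{\rm det}$, we have $W\ge Z_{\rm env}-Z_{\rm det}$. By (4),

$$\sum_i\sigma_iY_i(x_i)\le Z_{\rm dep}-\mu^Tx=(\Gamma-1)(Z_{\rm env}-Z_{\rm det})+W\le\Gamma W.$$

Take $\ell=\lceil K\log_2(4r\Gamma)\rceil$, and let $\nu_i$ be the law that Lemma 3 gives for $x_i$. Put $W'=\sum_i\sigma_iE[Y_{\nu_i}(T_i)]$. Summing Lemma 3 with weights $\sigma_i$ gives

$$W\le2r(32\ell)^{1/K}W'+W/2.$$

We have $\ell\le\frac54K\log_2(4r\Gamma)$ and $(40K)^{1/K}\le9$. Hence $W\le\alpha W'$ whenever $\alpha$ is at least the left side of (10). By (6),

$$Z^{\boldsymbol\nu}(\mu,\alpha\sigma)\ge\mu^Tx+\alpha W'\ge Z_{\rm env}(\mu,\sigma).$$

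Together with (8), this proves (9). Lemma 4 gives $4r\Gamma\le(3rD)^{2K}$, and $(2K)^{1/K}\le2$, which proves (10).

Finally, suppose $\mu\ge0$ and $\alpha\ge1$. Then $\mu_i+\alpha\sigma_i\xi_i\le\alpha(\mu_i+\sigma_i\xi_i)$, so

$$Z^{\boldsymbol\nu}(\mu,\alpha\sigma)\le\alpha Z^{\boldsymbol\nu}(\mu,\sigma). \tag{11}$$

This gives the last claim. □

The constants in (10) are not optimized. They affect only the guarantee, since $Z_{\rm env}$ is an upper bound without any scaling. Unlike (5), this bound is a single expectation and can be simulated.

**Corollary 1.** *Fix $K,a,b$. For $\mu\ge0$, there is an $O((\log n)^{1/K})$-approximation of $Z_{\rm ind}$ that uses polynomially many calls to a linear optimization oracle.*

*Proof of Corollary 1:* The coordinates that are constant on $\mathcal X$ can be found with $2n$ calls. Setting their $\sigma_i$ to zero changes no expectation. Let $\bar\sigma$ be the largest remaining $\sigma_i$, attained at $i$, and assume $\bar\sigma>0$.

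Choose a fixed solution with $x_i=1$ when $U_i\le1/2$, and one with $x_i=0$ otherwise. As $\mu\ge0$, this earns at least $\bar\sigma Y_{\nu_i}(1/2)$. Thus

$$Z_{\rm ind}\ge a\bar\sigma/2. \tag{12}$$

Fix $\varepsilon\in(0,1)$ and let $\sqrt u=\varepsilon/(4rn)$. Replace each $Y_i$ by its chords on $[0,u]$ and $[1-u,1]$. By (3), (7) and (12), the value decreases by at most $n\bar\sigma b\sqrt u\le\varepsilon Z_{\rm env}/2$. The new laws are bounded by $b/\sqrt u$, so

$$|Z_{\max}(\tilde c)-Z_{\rm det}|\le8r^2n^2Z_{\rm env}/\varepsilon.$$

By Hoeffding's inequality, polynomially many samples estimate $Z_{\rm env}$ to relative error $\varepsilon$. If the $Y_i$ are not available, the profile $b\varphi$ can be used instead, at the cost of another factor $r$ by (3), (7) and (11). □

### 3.2. Optimality of the Approximation Factor

Simulating the envelopes makes no attempt to search for a worst-case distribution. The next theorem shows that such a search cannot improve the order of the guarantee. We identify 0-1 vectors with subsets of $[n]=\{1,\dots,n\}$, and call $\mathcal X$ *down-closed* if it contains all subsets of its members.

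**Theorem 2.** *Fix a $(K,a,b)$-regular set $\mathcal A$, and let $\mathcal A_i=\mathcal A$, $\mu_i=0$ and $\sigma_i=1$ for all $i$. There is $c_0>0$, depending only on $K$ and $r$, such that the following hold for all large $n$.*

1. *No randomized algorithm that accesses $\mathcal X$ only through at most $\exp(c_0\sqrt n)$ calls to a linear optimization oracle is a $c_0(\log n)^{1/K}$-approximation of $Z_{\rm ind}$ for all down-closed $\mathcal X$.*
2. *Some down-closed $\mathcal X$ has $Z_{\rm env}\ge c_0(\log n)^{1/K}Z_{\rm ind}>0$.*

The proof, given in the Appendix, has four steps and works with $L\asymp\log n$ scales of coefficient sizes.

We first build a region $\mathcal X_0$ from a tree of nested random subsets. For any coefficient vector, some branch of the tree retains large coefficients from every scale. We then show that a feasible product distribution earns only $O(L^{1-1/K})$ times the value of one scale on $\mathcal X_0$. The reason is that each coefficient must divide its $K$-th moment among the scales, and this division can be adapted to only a few branches.

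Next, we hide a second region in which each scale has its own coordinates. There a feasible distribution earns order $L$ times the value of one scale. Finally, any fixed query is almost certain to have an optimal answer in $\mathcal X_0$, so the hidden region cannot be detected.

### 3.3. Identically Distributed Case

The hidden region rewards different laws on different coordinates. Suppose instead that all $\mathcal A_i$ equal $\mathcal A$ and that the $\xi_i$ share one unknown law:

$$Z_{\rm iid}(\mu,\sigma)=\sup_{\nu\in\mathcal A}Z^{(\nu,\dots,\nu)}(\mu,\sigma).$$

The means and scales may still differ across coordinates.

**Theorem 3.** *Let $\mathcal A$ be $(K,a,b)$-regular and $\varepsilon\in(0,1]$. There is a family $\mathcal N$ of $(rn/\varepsilon)^{O(1/\varepsilon)}$ finitely supported mean-zero laws, depending only on $\mathcal A$, $n$ and $\varepsilon$, such that for every $\mathcal X$, $\mu\ge0$ and $\sigma\ge0$,*

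$$\max_{\nu\in\mathcal N}Z^{(\nu,\dots,\nu)}(\mu,\sigma)\le Z_{\rm iid}(\mu,\sigma)\le(1+\varepsilon)\max_{\nu\in\mathcal N}Z^{(\nu,\dots,\nu)}(\mu,\sigma). \tag{13}$$

*If $\mathcal A=\mathcal A(m)$ for a fixed rational $m$ as in Lemma 1, then for $\mu\ge0$ there is a $(1+\varepsilon)$-approximation of $Z_{\rm iid}$ that uses $(n/\varepsilon)^{O(1/\varepsilon)}$ operations and oracle calls.*

The proof is in the Appendix. It discretizes profiles rather than distributions. A concave profile changes little between neighboring points of a geometric grid, so only polynomially many rounded shapes exist. A univariate moment problem then determines how far each shape can be scaled.

## 4. Application: Project Crashing

Let $\mathcal X$ be the set of source-to-sink paths of an acyclic project network, and let $H$ be the largest number of activities on a path. Following Fu and Li, the manager chooses the means and standard deviations of the durations, while the standardized moments stay fixed. Let $(\mu,\sigma)$ range over a compact convex subset $\mathcal M$ of the nonnegative orthant. We add the assumption that the durations are independent.

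**Proposition 1.** *Assume the sets $\mathcal A_i$ are $(K,a,b)$-regular, and let $\alpha=72r(\log_2(6rH))^{1/K}$.*

1. *$Z_{\rm env}$ is convex in $(\mu,\sigma)$. Any minimizer $(\hat\mu,\hat\sigma)$ over $\mathcal M$ satisfies*
$$Z_{\rm ind}(\hat\mu,\hat\sigma)\le Z_{\rm env}(\hat\mu,\hat\sigma)\le\min\Big\{\min_{\mathcal M}Z_{\rm dep},\ \alpha\min_{\mathcal M}Z_{\rm ind}\Big\}.$$
2. *For a deadline $\tau$, the convex constraint $Z_{\rm env}(\mu,\sigma)\le\tau$ guarantees $Z_{\rm ind}(\mu,\sigma)\le\tau$. It admits every plan with $Z_{\rm dep}(\mu,\sigma)\le\tau$ or $Z_{\rm ind}(\mu,\alpha\sigma)\le\tau$.*
3. *In the identically distributed case, the left side of (13) is convex in $(\mu,\sigma)$. Its minimizers over $\mathcal M$ are optimal for $Z_{\rm iid}$ within a factor $1+\varepsilon$.*

*Proof of Proposition 1:* Each $Z^{\boldsymbol\nu}$ is the expectation of a maximum of linear functions of $(\mu,\sigma)$, so it is convex. Neither the envelopes nor $\mathcal N$ depend on $(\mu,\sigma)$. Since $D\le2H$, the claims follow from (8) and Theorems 1 and 3. □

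With four moments the loss is $O((\log 2H)^{1/4})$, however many activities run in parallel. By part 2, meeting a deadline never requires a larger budget than under the fourth-order MMM.

Expected delay is covered as well. Add a source-to-sink arc of deterministic length $\tau$. The new optimal value is $\tau+(Z_{\max}(\tilde c)-\tau)_+$, so both inequalities of (9) hold for the expected delay with the same $\alpha$. The first inequality holds for every real $\tau$. By the formula of Rockafellar and Uryasev (2000), the independent envelopes therefore also give an upper bound on the worst-case conditional value at risk at every level.

## 5. Conclusion

For regular moment sets, the marginals that solve MMM exactly also solve its independent version, up to scaling the standard deviations by $O((\log n)^{1/K})$. For nonnegative means, this order is the best approximation ratio achievable with polynomially many calls to a linear optimization oracle. The identically distributed version admits an approximation scheme.

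The lower bound concerns general feasible regions given by an oracle. It does not rule out a constant factor for explicitly given project networks, and we leave that question open. The accuracy of the envelope bound on practical instances also remains to be tested.

## References

Agrawal S, Ding Y, Saberi A, Ye Y (2012) Price of correlations in stochastic optimization. *Operations Research* 60(1):150–162.

Ben-Tal A, Hochman E (1972) More bounds on the expectation of a convex function of a random variable. *Journal of Applied Probability* 9(4):803–812.

Bertsimas D, Natarajan K, Teo CP (2004) Probabilistic combinatorial optimization: Moments, semidefinite programming, and asymptotic bounds. *SIAM Journal on Optimization* 15(1):185–209.

Bertsimas D, Natarajan K, Teo CP (2006) Persistence in discrete optimization under data uncertainty. *Mathematical Programming* 108(2):251–274.

Chaouach LM, Oomen T, Boskos D (2023) Structured ambiguity sets for distributionally robust optimization. arXiv:2310.20657.

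Cristi A, Russo M, Zhang J (2026) Moment ambiguity and the limits of robust stochastic optimization. arXiv:2609.31090.

Devroye LP (1979) Inequalities for the completion times of stochastic PERT networks. *Mathematics of Operations Research* 4(4):441–447.

Fu M, Li X. Fourth-order marginal moment model: Reformulations and applications. Manuscript, National University of Singapore.

Goemans MX, Harvey NJA, Iwata S, Mirrokni V (2009) Approximating submodular functions everywhere. *Proceedings of SODA*, 535–544.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer).

Gumbel EJ (1954) The maxima of the mean largest value and of the range. *Annals of Mathematical Statistics* 25(1):76–84.

Hartley HO, David HA (1954) Universal bounds for mean range and extreme observation. *Annals of Mathematical Statistics* 25(1):85–99.

Hoeffding W (1955) The extrema of the expected value of a function of independent random variables. *Annals of Mathematical Statistics* 26(2):268–275.

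Hürlimann W (2008) Extremal moment methods and stochastic orders. *Boletín de la Asociación Matemática Venezolana* 15(1–2).

Jansen K, Haezendonck J, Goovaerts MJ (1986) Upper bounds on stop-loss premiums in case of known moments up to the fourth order. *Insurance: Mathematics and Economics* 5(4):315–334.

Kaas R, Buhrman JM (1980) Mean, median and mode in binomial distributions. *Statistica Neerlandica* 34(1):13–18.

Kharitenko A, Fochesato M, Tsiamis A, Schmid N, Lygeros J (2025) Distributionally robust optimization over Wasserstein balls with i.i.d. structure. arXiv:2503.23543.

Meilijson I, Nádas A (1979) Convex majorization with an application to the length of critical paths. *Journal of Applied Probability* 16(3):671–677.

Müller A, Stoyan D (2002) *Comparison Methods for Stochastic Models and Risks* (Wiley).

Natarajan K, Song M, Teo CP (2009) Persistency model and its applications in choice modeling. *Management Science* 55(3):453–469.

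Owhadi H, Scovel C, Sullivan TJ, McKerns M, Ortiz M (2013) Optimal uncertainty quantification. *SIAM Review* 55(2):271–345.

Postek K, Ben-Tal A, den Hertog D, Melenberg B (2018) Robust optimization with ambiguous stochastic constraints under mean and dispersion information. *Operations Research* 66(3):814–833.

Rockafellar RT, Uryasev S (2000) Optimization of conditional value-at-risk. *Journal of Risk* 2:21–42.

Roos E, den Hertog D (2021) A distributionally robust analysis of the program evaluation and review technique. *European Journal of Operational Research* 291(3):918–928.

Schmüdgen K (2017) *The Moment Problem* (Springer).

Svitkina Z, Fleischer L (2011) Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing* 40(6):1715–1737.

## Appendix. Proofs

Besides the inequalities of Chernoff and Hoeffding, we use two known facts.

- **(F1)** For even $K$, a vector $(y_0,\dots,y_K)$ with a positive definite Hankel matrix is the moment vector of a positive measure on $\mathbb R$ (Schmüdgen 2017, Chapter 9).
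- **(F2)** A binomial variable with an integer mean is at least its mean with probability at least $1/2$ (Kaas and Buhrman 1980).

### Proof of Lemma 1

Convexity is clear, and $b^K$ can be any upper bound on $m_K$. Given $t\in(0,1)$, put $s=\min\{t,1-t\}$. Let $\zeta$ be the law with mass $s$ at each of $\pm(2s)^{-1/K}$ and the remaining mass at zero. Its moment vector $m(\zeta)$, up to order $K$, has entries in $[0,1]$. Also $Y_\zeta(t)=2^{-1/K}\varphi(t)$.

There is $\delta\in(0,1)$, independent of $t$ and uniform over the compact set, for which $(m-\delta m(\zeta))/(1-\delta)$ has a positive definite Hankel matrix. By (F1), this is the moment vector of a mean-zero law $\nu'$. Then $\nu=\delta\zeta+(1-\delta)\nu'$ lies in $\mathcal A(m)$, and (2) gives $Y_\nu(t)\ge\delta2^{-1/K}\varphi(t)$. □

### Proof of Lemma 3

The cases $x\in\{0,1\}$ are trivial. Otherwise put $s=\min\{x,1-x\}$ and $S=\min\{T,1-T\}$. Then $E[S]\le s$. Let $I=[2^{-\ell}s,2^\ell s)$.

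If $S<2^{-\ell}s$, then $\varphi(T)\le2^{-\ell/K}\varphi(x)$, because $K\ge2$. If $S\ge2^\ell s$, then $\varphi(T)\le S(2^\ell s)^{-1/K}$, and the expectation of this bound is at most $2^{-\ell/K}\varphi(x)$. By (3),

$$E[Y_i(T)\mathbf 1\{S\notin I\}]\le2r\,2^{-\ell/K}Y_i(x).$$

By (3) again, it now suffices to find $\nu\in\mathcal A_i$ with

$$Y_\nu(t)\ge\frac a2(32\ell)^{-1/K}\varphi(t)\qquad\text{whenever }\min\{t,1-t\}\in I. \tag{14}$$

Put $w=1/(8\ell)$ and $s_j=2^js$ for $-\ell<j\le\ell$. For each $j$ with $s_j\le w/2$, take the two laws that Definition 1 provides at $s_j/w$ and $1-s_j/w$, and give each weight $w$. These weights total at most $1/2$. Give the remaining weight to a law $\nu_0\in\mathcal A_i$ with $Y_{\nu_0}(1/2)\ge a/2$. Let $\nu$ be the mixture.

Apply (2) to one component, with all other $t_j$ equal to zero or all equal to one. For $s_j\le w/2$, this gives

$$\min\{Y_\nu(s_j),Y_\nu(1-s_j)\}\ge wa(s_j/w)^{1-1/K}=aw^{1/K}s_j^{1-1/K}.$$

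Now let $t'=\min\{t,1-t\}\in[s_j/2,s_j)$. If $s_j\le w/2$, concavity gives $Y_\nu(t)\ge\frac a2w^{1/K}\varphi(t)$. Otherwise $t'>w/4$, and

$$Y_\nu(t)\ge\tfrac12Y_{\nu_0}(t)\ge\tfrac a2t'\ge\tfrac a2(w/4)^{1/K}\varphi(t).$$

Both cases imply (14). □

### Proof of Lemma 4

Let $x^0$ maximize $\mu^Tx$ over $\mathcal X$. Replace $x_i$ by $1-x_i$ and $\tilde c_i$ by $-\tilde c_i$ wherever $x_i^0=1$. This subtracts $Z_{\rm det}$ from all values and replaces the affected $Y_i(t)$ by $Y_i(1-t)$, which preserves (3).

We may thus assume that $\mathbf 0\in\mathcal X$, that $Z_{\rm det}=0$, and that each solution has at most $D$ ones. Discard the coordinates that vanish on $\mathcal X$.

Let $z^i$ maximize $\mu^Tz$ among solutions with $z_i=1$, and put $\tau_i=-\mu^Tz^i\ge0$. Every $z\in\mathcal X$ satisfies $\sum_i\tau_iz_i\le-D\mu^Tz$. Hence an optimal solution $x$ of (4) satisfies

$$\sum_i\tau_ix_i\le-D\mu^Tx,\qquad\sum_ix_i\le D.$$

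Put $\theta=1/(3rD)$ and $t_i=\theta^Kx_i$. Then $s=\sum_it_i\le1/9$.

Let $\xi_i=Y_i'(U_i)$ be the envelope variables. Let $E_i$ be the event that $i$ is the only index $j$ with $U_j\le t_j$. Choose $z^i$ on $E_i$, and choose $\mathbf 0$ if no $E_i$ occurs. Independence gives

$$E[\xi_i\mathbf 1_{E_i}]\ge(1-s)Y_i(t_i),\qquad E[\xi_j\mathbf 1_{E_i}]\ge-t_iY_j(t_j)\quad(j\ne i).$$

Since $P[E_i]\le t_i$, it follows that

$$Z_{\rm env}\ge(1-2s)\sum_i\sigma_iY_i(t_i)-\sum_i\tau_it_i.$$

By (3),

$$Y_i(t_i)\ge a\theta^{K-1}x_i^{1-1/K}\ge\frac{\theta^{K-1}}rY_i(x_i)=3D\theta^KY_i(x_i).$$

As $3(1-2s)\ge1$, we conclude that

$$Z_{\rm env}\ge D\theta^K\Big(\sum_i\sigma_iY_i(x_i)+\mu^Tx\Big)\ge\theta^KZ_{\rm dep}.\qquad\square$$

### Proof of Theorem 2

Take the largest integer $L$ with $2^{4KL}\le n$. Fixing surplus coordinates at zero, we may assume $n=2^{4KL}$. All estimates below are for $L$ large in terms of $K$. Put $k=\sqrt n$ and $\rho=2^{1-K}$. For $0\le d\le L$, define

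$$k_d=2^dk,\qquad n_d=2^{Kd}k,\qquad h_d=2^{2L-d}.$$

These numbers satisfy

$$n_d=nh_d^{-K},\qquad k_d=\rho^dn_d,\qquad k_dh_d=g:=4^Lk. \tag{15}$$

We write $Z_{\rm ind}(\mathcal X)$ and $Z_{\rm env}(\mathcal X)$ to display the feasible region.

**Step 1: A tree of nested sets.** Take a rooted tree of depth $L$ in which each node of depth $d<L$ has $n^22^L\rho^{-2k_d}$ children. Write $|v|$ for the depth of $v$. The number $N_d$ of nodes of depth $d$ satisfies

$$\ln N_d\le L\ln(n^22^L)+2(K-1)(\ln2)k_d\le2Kk_d. \tag{16}$$

Let $N$ be the total number of nodes.

We attach a set $B_v$ to each node. The root receives $[n]$. Each child keeps each element of its parent's set independently with probability $\rho$. For $\beta\in[0,1]^n$, put

$$\omega_\beta(v)=\frac1{n\rho^{|v|}}\sum_{i\in B_v}\beta_i.$$

Call a node $v$ with parent $u$ a *jump for $\beta$* if $\omega_\beta(v)>\omega_\beta(u)+L^{-2}$. We claim that the following hold with probability $1-o(1)$.

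- **(T1)** For all disjoint sets $I_0,\dots,I_L$ with $|I_d|=n_d$, some leaf $v$ has $|B_v\cap I_d|\ge k_d$ for every $d$.
- **(T2)** Every $\beta\in[0,1]^n$ has at most $n^2$ jumps.
- **(T3)** $|B_v|\le2n\rho^{|v|}$ for every node $v$.

To prove (T1), consider a node $u$ of depth $d$. Call a tuple $(C_0,\dots,C_L)$ of disjoint subsets of $B_u$ *admissible* if $|C_e|=n_e\rho^{\min\{d,e\}}$ for all $e$.

Suppose a child keeps all of $C_e$ for each $e\le d$, and at least $\rho|C_e|$ elements of $C_e$ for each $e>d$. Then it has an admissible tuple made of subsets of the $C_e$. Since $\sum_{e\le d}k_e\le2k_d$, fact (F2) shows that this happens with probability at least $\rho^{2k_d}2^{-L}$.

Given $B_u$ and the tuple, the probability that every child fails is therefore at most $e^{-n^2}$. There are at most $(L+2)^n$ tuples at each node, and $N\le e^n$. So with probability $1-o(1)$, every admissible tuple at every internal node passes to some child. Starting with $(I_0,\dots,I_L)$ at the root proves (T1).

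For (T2), first let $\beta$ be the indicator of a fixed set. Generate the sets $B_v$ one at a time, in order of depth. Given the past, Hoeffding's inequality bounds the probability that the next node is a jump by

$$p=\exp(-2L^{-4}n\rho^{2L})=\exp(-2L^{-4}4^Lk).$$

By (16), $N\le(L+1)\exp(2K2^Lk)$, so $Np\le e^{-k}$. The probability of at least $n$ jumps is at most $(Np)^n\le e^{-kn}$. By a union bound, with probability $1-o(1)$ all $2^n$ indicators have fewer than $n$ jumps.

A general $\beta$ is a nonnegative combination of the indicators of at most $n$ level sets, with total weight at most one. A jump for $\beta$ is a jump for one of these indicators. This proves (T2).

Finally, the all-ones vector has no jump with probability at least $1-e^{-k}$, which gives (T3).

Fix a tree satisfying (T1)–(T3), and define

$$\mathcal X_0=\{x:\ |x|\le2k_L\text{ and }x\subseteq B_v\text{ for some leaf }v\}.$$

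**Step 2: The value of $\mathcal X_0$ is small.** We show that

$$Z_{\rm ind}(\mathcal X_0)\le C_K\,b\,g\,L^{1-1/K},\qquad C_K=2^{K+3}+12K+2. \tag{17}$$

Let the $\xi_i$ be independent with laws in $\mathcal A$. These laws may depend on the tree. Put $\zeta_i=(\xi_i)_+/b$, so that $E[\zeta_i^K]\le1$. For $0\le d\le L$, define

$$R_d=\{i:h_d/2<\zeta_i\le h_d\},\qquad\beta_i^d=(h_d/2)^KP[i\in R_d].$$

Then $\sum_d\beta_i^d\le1$ for each $i$. Write $\omega_d$ for $\omega_{\beta^d}$.

The $\zeta_i$ that exceed $h_0$ have total expectation at most $nh_0^{1-K}=g$. Those that are at most $h_L/2$ contribute at most $k_Lh_L=g$ to any solution. Hence

$$\frac1bE\Big[\max_{x\in\mathcal X_0}\xi^Tx\Big]\le2g+E\Big[\max_{v\text{ leaf}}\sum_dh_d|B_v\cap R_d|\Big]. \tag{18}$$

By (15), every node $u$ satisfies

$$E|B_u\cap R_d|=2^Kk_d\,\rho^{|u|-d}\,\omega_d(u). \tag{19}$$

Call a node *special* if it is the root or a jump for some $\beta^d$. By (T2), there are at most $n^3$ special nodes. Let $J=\lfloor(\log_2L)/K\rfloor$. Let $V_d$ consist of the special nodes together with, if $d\ge J$, all nodes of depth $d-J$. By (16), $\ln|V_d|\le3K2^{-J}k_d$.

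A sum $S$ of independent Bernoulli variables satisfies $E[e^{S-2E[S]}]\le1$. By Jensen's inequality, the variable

$$\Xi_d=\max_{u\in V_d}\big(|B_u\cap R_d|-2E|B_u\cap R_d|\big)$$

therefore satisfies

$$E[\Xi_d]\le\ln|V_d|\le3K2^{-J}k_d. \tag{20}$$

Fix a leaf $v$, and let $v^*$ be the deepest special node on the path from the root to $v$. For a given $d$, let $u=v^*$ if $|v^*|\ge d-J$. Otherwise, let $u$ be the node of depth $d-J$ on this path.

In both cases $u\in V_d$ and $|u|\ge d-J$. The path has no jumps below $v^*$, so $\omega_d(u)\le\omega_d(v^*)+1/L$. Since $B_v\subseteq B_u$, equation (19) gives

$$|B_v\cap R_d|\le2^{K+1}k_d\,\rho^{-J}\big(\omega_d(v^*)+1/L\big)+\Xi_d.$$

The node $v^*$ is the same for all $d$, and (T3) gives $\sum_d\omega_d(v^*)\le2$. Thus every leaf satisfies

$$\sum_dh_d|B_v\cap R_d|\le2^{K+3}\rho^{-J}g+\sum_dh_d\Xi_d.$$

We have $\rho^{-J}\le L^{1-1/K}$ and $(L+1)2^{-J}\le4L^{1-1/K}$. Combining these with (18) and (20) proves (17).

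**Step 3: A hidden region of large value.** Form disjoint random sets $G_0,\dots,G_L$ as follows. Independently for each $i$, place $i$ in $G_d$ with probability $\rho^d/32$, and in none of the sets with the remaining probability. Define

$$\mathcal X_G=\Big\{x\subseteq\bigcup_dG_d:\ |x\cap G_d|\le k_d/32\text{ for all }d\Big\}.$$

By Chernoff's inequality, with probability $1-o(1)$ each $G_d$ contains a subset $G_d'$ of size $n\rho^d/64$. Give the coordinates in $G_d'$ a law $\nu\in\mathcal A$ with $Y_\nu(t)\ge a\varphi(t)$ at $t=h_d^{-K}$, and write $\xi_i=Q_\nu(U_i)$.

The number of $i\in G_d'$ with $U_i\le t$ is binomial with integer mean $k_d/64$. By (F2), it is at least $k_d/64$ with probability at least $1/2$. In that event, select the first $k_d/64$ such indices.

The selection depends only on the indicators $\mathbf 1\{U_i\le t\}$. Given these, each selected coefficient has mean $Y_\nu(t)/t\ge ah_d$. Each $d$ thus contributes at least $ag/128$. With probability $1-o(1)$ over $G$,

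$$Z_{\rm ind}(\mathcal X_G)\ge agL/128. \tag{21}$$

**Step 4: The hidden region cannot be detected.** We claim that for every fixed $c\in\mathbb R^n$,

$$P_G\Big[\max_{x\in\mathcal X_G}c^Tx>\max_{x\in\mathcal X_0}c^Tx\Big]\le Le^{-k/12}. \tag{22}$$

Both regions are down-closed, so we may replace $c$ by its positive part. Order the coordinates by decreasing $c_i$. Let $I_0$ be the first $n_0$ of them, $I_1$ the next $n_1$, and so on. Put $P_d=I_0\cup\dots\cup I_d$, so that $|P_d|\le2n_d\le n$. By (T1), some $x'\in\mathcal X_0$ has exactly $k_d$ elements in each $I_d$. In particular, $I_0\subseteq x'$.

For $d<L$, the size of $P_{d+1}\cap\bigcup_{e>d}G_e$ is binomial with mean at most

$$2n_{d+1}\cdot2\rho^{d+1}/32=k_d/4.$$

It exceeds $k_d/2$ with probability at most $e^{-k/12}$. Outside these $L$ events, every $x\in\mathcal X_G$ satisfies

$$|x\cap P_{d+1}|\le\frac{k_d}2+\sum_{e\le d}\frac{k_e}{32}\le k_d\le|x'\cap P_d|\qquad(d<L),$$

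and also $|x|\le k_L\le|x'\cap P_L|$. Since $P_0\subseteq x'$, it follows that $|x\cap P|\le|x'\cap P|$ for every initial segment $P$ of the ordering. Summation by parts gives $c^Tx\le c^Tx'$, which proves (22).

Fix an oracle for $\mathcal X_0$. For $\mathcal X_1=\mathcal X_0\cup\mathcal X_G$, use an oracle that gives the same answer whenever that answer is optimal in $\mathcal X_1$. Run an algorithm that makes at most $e^{k/24}$ calls on both oracles, with the same random bits.

Its queries on $\mathcal X_0$ are independent of $G$. By (22), the two runs coincide with probability $1-o(1)$. Suppose the algorithm is a $\lambda$-approximation on all down-closed regions. Then with probability at least $1/3-o(1)$, the runs coincide, both outputs are correct, and (21) holds. By (17), this forces

$$\lambda\ge\frac{L^{1/K}}{128\,C_K\,r}.$$

Since $L\asymp\log n$, part 1 follows.

For part 2, apply (22) to a vector $\tilde c$ of independent envelope variables, drawn independently of $G$. The optimum over $\mathcal X_G$ exceeds that over $\mathcal X_0$ by at most $\sum_i|\tilde c_i|$, whose expectation is at most $2bn$. Using (8) and (21),

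$$Z_{\rm env}(\mathcal X_0)\ge E_G[Z_{\rm env}(\mathcal X_G)]-2bnLe^{-k/12}\ge(1-o(1))\,agL/128.$$

Comparing this with (17) proves the ratio in part 2, and (12) gives $Z_{\rm ind}(\mathcal X_0)>0$. □

### Proof of Theorem 3

**Step 1: The family $\mathcal N$.** Put $\delta=\varepsilon/10$ and $\eta=\delta a/(2n)$. Let $t_j=\frac12(1+\delta)^{-j}$, and let $J$ be the smallest integer with $b\sqrt{t_J}\le\eta$. Then $J=O(\varepsilon^{-1}\log(rn/\varepsilon))$. The *grid* consists of the points $t_j$ and $1-t_j$ for $0\le j\le J$.

Suppose $0<u<v\le1/2$ and $v\le(1+\delta)u$. For any profile $Y$, concavity gives

$$Y(u)\ge\frac uvY(v)\ge\frac{Y(v)}{1+\delta},\qquad Y(v)\ge\frac{1-v}{1-u}Y(u)\ge\frac{Y(u)}{1+\delta}.$$

The same holds on $[1/2,1]$ by symmetry. So a profile varies by a factor of at most $1+\delta$ on each interval between neighboring grid points.

A *shape* is a function $y$ on the grid with $y(1/2)=1$, whose values are integer powers of $1+\delta$, and whose exponents at neighboring points differ by at most one. There are $9^J$ shapes. Define

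$$\lambda(y)=\sup\{\lambda:\ \text{some }\nu\in\mathcal A\text{ has }Y_\nu\ge\lambda y\text{ on the grid}\}.$$

A law with $Y_\nu(1/2)\ge a/2$ has $Y_\nu\ge at_J$ on the grid, and $y\le1/(2t_J)$. Hence $2at_J^2\le\lambda(y)\le b$.

Choose $\hat\lambda(y)\in[\lambda(y)/(1+\delta),\lambda(y))$. Let $\hat Y_y$ be the least nonnegative concave function on $[0,1]$ that is at least $\hat\lambda(y)y$ on the grid. It is piecewise linear and lies below the profile of some law in $\mathcal A$. It is therefore the profile of a finitely supported law, which is bounded by $b/\sqrt{t_J}$. Let $\mathcal N$ consist of these laws. The first inequality of (13) follows from (7).

**Step 2: Accuracy.** Let $\nu\in\mathcal A$. We may assume $Y_\nu(1/2)>0$, since otherwise $Y_\nu=0$. Rounding $Y_\nu/Y_\nu(1/2)$ down to powers of $1+\delta$ gives a shape $y$ with $\lambda(y)\ge Y_\nu(1/2)$.

Thus $Y_\nu\le(1+\delta)^2\hat Y_y$ on the grid. Between grid points we lose at most one more factor $1+\delta$. Outside $[t_J,1-t_J]$ we have $Y_\nu\le\eta$. Consequently,

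$$Y_\nu\le(1+\delta)^3\hat Y_y+\eta\quad\text{on }[0,1].$$

Set $\sigma_i=0$ on the coordinates that are constant on $\mathcal X$. The proof of (12) also gives $Z_{\rm iid}\ge a\bar\sigma/2$, so $\eta\sum_i\sigma_i\le\delta Z_{\rm iid}$. By (7) and (11),

$$(1-\delta)Z_{\rm iid}\le(1+\delta)^3\max_{\nu\in\mathcal N}Z^{(\nu,\dots,\nu)}.$$

Since $(1+\delta)^3/(1-\delta)\le1+\varepsilon$, this proves (13).

**Step 3: Computation.** Let $\mathcal A=\mathcal A(m)$, and take $\varepsilon$ rational. List the grid, together with the endpoints, as $0=u_0<\dots<u_{2J+2}=1$. Write $\mathbf H(w)$ for the Hankel matrix of $w\in\mathbb R^{K+1}$. We claim that $\lambda(y)$ is the value of the semidefinite program

$$\begin{aligned}\max\quad&\lambda\\ \text{s.t.}\quad&\sum_lw^l=m,\\&\mathbf H(w^l)\succeq0,\quad w_0^l=u_l-u_{l-1},&&1\le l\le2J+2,\\&\sum_{j\le l}w_1^j\ge\lambda\,y(u_l),&&1\le l\le2J+1.\end{aligned}$$

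A law $\nu\in\mathcal A$ with $Y_\nu\ge\lambda y$ on the grid gives the feasible point $w_q^l=\int_{u_{l-1}}^{u_l}Q_\nu(u)^q\,du$.

Conversely, take any feasible point. Mix into it, with arbitrarily small positive weight, the point $w^l=(u_l-u_{l-1})m$, $\lambda=0$. All Hankel matrices become positive definite. By (F1), the vectors $w^l$ are then moment vectors of measures. The sum of these measures is a law $\nu\in\mathcal A$, and $Y_\nu(u_l)\ge\sum_{j\le l}w_1^j$ by the variational formula for the profile. This proves the claim.

After adding the constraint $\lambda\ge-1$, the feasible region is bounded, because $0\preceq\mathbf H(w^l)\preceq\mathbf H(m)$. Within the affine space of the equality constraints, it contains a ball of inverse-polynomial radius around the point $w^l=(u_l-u_{l-1})m$, $\lambda=-1/2$. Also $\lambda(y)\ge2at_J^2$. The ellipsoid method (Grötschel et al. 1988) therefore finds a suitable $\hat\lambda(y)$ in time polynomial in $n$ and $1/\varepsilon$.

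The laws in $\mathcal N$ are polynomially bounded. As in Corollary 1, polynomially many samples estimate each of the $9^J$ expectations within $\varepsilon Z_{\rm iid}$, with failure probability at most $9^{-J}/3$. Take the largest estimate. Rescaling it, and replacing $\varepsilon$ by a small constant multiple of $\varepsilon$, gives the stated approximation. □
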